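\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KSD}{\mathrm{KSD}}

\title{The Topological Price of Stein Goodness-of-fit Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel Stein test on a manifold is built from finitely many vector fields and a kernel. We determine how its power depends on the fields when the kernel may be any scale mixture of Gaussian kernels with bandwidths above the spacing of the data. On a closed manifold of dimension $D$, the best separation rate over a Sobolev ball of order $\beta>D/2$ is $n^{-2\beta/(4\beta+D+4-4/s)}$, where $s$ is the length of the Lie brackets needed to span all tangent spaces. Minimax optimality is therefore a topological question. It is possible with $D$ continuous fields if and only if the manifold is parallelizable, and with $m>D$ such fields if and only if it immerses in $\R^m$. For smooth fields, a boundary costs exactly four dimensions. We also prove that the directional test of Xu and Matsuda is polynomially suboptimal on every sphere other than the circle, and we give optimal replacements that need neither the normalization constant nor samples from the null.
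\end{abstract}

\section{INTRODUCTION}

Directions, axes, frames and subspaces are points of compact manifolds, and the standard models for them are usually known only up to normalization \cite{mardia}. The kernel Stein discrepancy (KSD) \cite{chwialkowski,liu} checks such a model through its score alone. On $\R^D$, its Stein operator has one component for each partial derivative. A manifold has no preferred partial derivatives, so they must be chosen.

Xu and Matsuda \cite{xm20} chose those of the spherical coordinates on $\Sp^{d-1}$, and obtained the directional KSD (dKSD) from Stokes' theorem. They noted that other coordinates could be used, and proposed Stiefel and Grassmann manifolds as the next cases. Their sequel \cite{xm21} works with charts covering almost all of a manifold, and compares Bahadur efficiencies on the circle. Their operator remains in use \cite{kalinke}. Qu and Vemuri \cite{qu} replaced charts by global vector fields, and Barp et al.\ \cite{barp} used a second-order operator for numerical integration. On bounded domains, it is common to damp the derivatives near the boundary \cite{xu22}.

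Consistency does not distinguish between these choices, and the known rate results do not compare them. Hagrass et al.\ \cite{hagrass} constructed minimax tests by regularizing the KSD, but they measure smoothness through the Stein kernel itself, so their alternatives change with the operator. Schrab et al.\ \cite{schrab} gave upper bounds for aggregated KSD tests on $\R^D$. Li and Yuan \cite{liyuan} proved that the maximum mean discrepancy with a tuned Gaussian kernel is minimax on $\R^D$. It is natural to expect the same of any well-tuned Stein test.

We show that this expectation is false, and we compute the loss. We fix a Sobolev ball of order $\beta$, optimize over the kernel, and write the resulting rate as $n^{-2\beta/(4\beta+D_*)}$. The minimax value of the \emph{effective dimension} $D_*$ is $D$. The results are the following.
\begin{itemize}
\item Smooth fields of step $s$ on a closed manifold have $D_*=D+4-4/s$ (Theorem \ref{thm:step}). If there is a boundary, the best value over any number of smooth fields is $D+4$ (Theorem \ref{thm:boundary}).
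\item The least number of continuous fields giving a minimax test is $D$ on a parallelizable manifold, and otherwise equals the immersion dimension (Theorem \ref{thm:top}). Thus one field per dimension suffices on Stiefel manifolds of at least two vectors. On real Grassmann manifolds it does not, with three exceptions.
\item The dKSD has $D_*\ge D+4-4/D$, where $D=d-1$ (Theorem \ref{thm:dksd}). This holds even if its concentration parameter is tuned with knowledge of the alternative.
\end{itemize}
The upper bounds rest on the subelliptic estimate of Rothschild and Stein \cite{rs}. The lower bounds use oscillating bumps of the kind that show such estimates to be sharp \cite{hormander}. A coupling argument shows that one bump escapes all the kernels at once, even when the Stein kernel is not square integrable.

\paragraph{Paper Outline}
Section 2 fixes the setting. Section 3 constructs alternatives that Stein tests miss, and Section 4 gives matching tests. Section 5 derives the topological obstruction. Section 6 treats directional distributions, and Section 7 concludes.

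\section{BACKGROUND}

Let $M\subset\R^d$ be a compact connected smooth submanifold of dimension $D$. It has no boundary unless we say so. Integrals and densities refer to its volume, and $|\Omega|$ is the volume of $\Omega$. We write $\|\cdot\|_t$ for the norm of the Sobolev space $H^t(M)$, and $\|\cdot\|=\|\cdot\|_0$. The null density $q$ is smooth and positive. Positive constants $c,C$ may change from line to line. They never depend on $n$, on the kernel, or on the scales $h,\lambda$ below.

\subsection{Stein Operators from Vector Fields}

A \emph{system} is a tuple $X=(X_1,\dots,X_m)$ of bounded measurable tangent fields, with functions $b=(b_1,\dots,b_m)$, such that
\[
\A f=\sum_{i=1}^m (X_if_i+b_if_i)\qquad\text{satisfies}\qquad \E_q[\A f]=0
\]
for all smooth $f:M\to\R^m$. It does not depend on $n$. We require two mild conditions.
\begin{itemize}
\item[(A1)] For $1\le r<2$, we have $\int_{M\cap B(x,h)}|b|^r\le C_rh^{D-r}$ for all $x\in M$ and $h\le1$.
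\item[(A2)] On some open ball $O\subset M$, $b$ is bounded and $X$ is continuous and nonzero.
\end{itemize}
By Stokes' theorem, smooth fields that are not all zero form a system, with $b_i=\mathrm{div}(qX_i)/q$, exactly when they are tangent to the boundary, if there is one. We call this a \emph{smooth system}. Its \emph{step} is the least $s$ such that the Lie brackets of length at most $s$ span every tangent space. Step one means that the fields themselves span. A \emph{continuous system} has continuous fields and bounded $b$.

The operator of \cite{xm20} is the \emph{spherical system} on $\Sp^{D}$:
\[
X_i=\frac{\partial}{\partial\theta^i},\qquad b_i=\frac{\partial}{\partial\theta^i}\log(qJ),\qquad J=\prod_{i<D}\sin^{D-i}\theta^i .
\]
Here $x_i=R_i\cos\theta^i$ for $i\le D$ and $x_d=R_D\sin\theta^D$, where $R_i=\prod_{l<i}\sin\theta^l=|(x_i,\dots,x_d)|$. We have $|b|\le C/R_D$, and $R_D$ is comparable to the distance to a submanifold of codimension two. Hence (A1) holds. For $D\ge2$, $b$ is not in $L^2$, which is why (A1) stops short of $r=2$.

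\subsection{Kernel Stein Tests}

Let $k_h(x,y)=\exp(-|x-y|^2/2h^2)$, with RKHS $\mathcal H_h$. Up to a constant factor, this is the von Mises-Fisher kernel of \cite{xm20} with $\kappa=h^{-2}$, and the exponential-trace kernel of \cite{xm21}. Let $\mathcal K_n$ consist of all kernels
\[
k=\int k_h\,\nu(dh),\qquad \nu\ne0\text{ a finite positive measure on }[n^{-1/D},1].
\]
Let $\xi_h(x)\in\mathcal H_h^m$ represent the functional $f\mapsto\A f(x)$. Put
\[
H_h(x,y)=\langle\xi_h(x),\xi_h(y)\rangle,\qquad H=\int H_h\,\nu(dh),\qquad T=\sum_{i\ne j}H(x_i,x_j),
\]
where $x_1,\dots,x_n$ are i.i.d.\ observations. A \emph{Stein test} chooses $k\in\mathcal K_n$ and $t\in\R$, and rejects $q$ when $T>t$.

Let $p=q(1+u)$ and $\mu_h=\E_p\xi_h$. Stein's identity applied to $uf$ gives
\begin{equation}\label{eq:mu}
\mu_{h,i}(x)=-\int k_h(x,\cdot)\,qX_iu,\qquad
\KSD^2:=\E_{p\otimes p}H=\int\|\mu_h\|^2\nu(dh)=\sum_i\langle k\,qX_iu,\,qX_iu\rangle .
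\end{equation}
Here $\|\mu_h\|$ is the RKHS norm and $\langle kg,g\rangle=\iint k(x,y)g(x)g(y)$. Derivatives are taken in the sense of distributions when needed.

\subsection{Separation Rates}

Fix $\beta>D/2$ and $R>0$. Define
\[
\mathcal P(\varepsilon)=\{\text{densities }p=q(1+u):\ \|u\|_\beta\le R,\ \|u\|\ge\varepsilon\},\qquad
\varrho_n(D_*)=n^{-2\beta/(4\beta+D_*)} .
\]
No test of any kind improves on the rate $\varrho_n(D)$. This is Ingster's bound \cite{ingster,arias}, whose proof places bumps with random signs inside one chart.

A system \emph{attains} $D_*$ if, for every $\alpha\in(0,1)$, there are Stein tests of level $\alpha$ whose power tends to one uniformly on $\mathcal P(\varepsilon_n)$ whenever $\varepsilon_n/\varrho_n(D_*)\to\infty$. It is \emph{minimax} if it attains $D$. A sequence $p_n$ is \emph{invisible} if
\[
\sup_{k\in\mathcal K_n}\ \sup_{t\in\R}\ \big|\Pr\nolimits_{p_n}(T>t)-\Pr\nolimits_q(T>t)\big|\to0 .
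\]
The system \emph{cannot beat} $D_*$ if, whenever $\varepsilon_n/\varrho_n(D_*)\to0$, some invisible sequence has $p_n\in\mathcal P(\varepsilon_n)$ for large $n$. A system that attains $D_*$ and cannot beat it has \emph{effective dimension} $D_*$.

Invisibility is uniform over kernels. It therefore also covers kernels selected on held-out data, as in \cite{xm20}.

\section{INVISIBLE ALTERNATIVES}

In this section $M$ may have a boundary.

\subsection{Spread of the Statistic under the Null}

Put $e_h(x,y)=\exp(-|x-y|/h)$ and $w_h=h^{-1}+|b|$. Derivatives of $k_h$ of order $j$ are bounded by $C_jh^{-j}e_h$. Covering $M$ by balls of radius $h$ and using (A1), we obtain
\begin{equation}\label{eq:basic}
|H_h(x,y)|\le Cw_h(x)w_h(y)e_h(x,y),\qquad \sup_x\int w_h^r\,e_h(x,\cdot)\le Ch^{D-r}
\end{equation}
for $r=0$ and for $1\le r<2$. The size of a kernel $k\in\mathcal K_n$ is measured by
\[
a_j=\int_{(2^{-j-1},2^{-j}]}h^{D/2-2}\,\nu(dh),\qquad a=\Big(\sum_ja_j^2\Big)^{1/2}.
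\]
Since $\int e_h(x,\cdot)e_{h'}(x,\cdot)\le C\min(h,h')^D$, we have
\begin{equation}\label{eq:size}
\sup_{x\in O}\int_OH(x,\cdot)^2\le C\sum_{j,l}a_ja_l2^{-|j-l|D/2}\le Ca^2,\qquad
\sup_{O\times O}|H|\le C\sum_ja_j2^{jD/2}\le C\sqrt n\,a .
\end{equation}
If $b$ is bounded on $M$, the same bounds hold with $M$ in place of $O$.

\begin{Lemma}\label{lem:anti}
For all $k\in\mathcal K_n$, $t\in\R$ and $\delta>0$,
\[
\Pr\nolimits_q(|T-t|\le\delta na)\le C(\delta^{1/8}+n^{-c}).
\]
\end{Lemma}

\begin{proof}
Let $q_O$ be $q$ conditioned on $O$. A tilde denotes centering in both variables under $q_O$. We first show that
\begin{equation}\label{eq:lowerHS}
\E_{q_O\otimes q_O}\tilde H^2\ge ca^2 .
\end{equation}
The kernels $\tilde H_h$ are positive semidefinite, so $\E[\tilde H_h\tilde H_{h'}]\ge0$. It suffices to prove that $\E[\tilde H_h\tilde H_{h'}]\ge ch^{D-4}$ when $h'/h\in[1/2,2]$.

For $x\in O$ and $z\in T_xM$, as $h\to0$,
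\[
h^2H_h(x,\exp_x(hz))\to\sum_i\big(|X_i(x)|^2-\langle X_i(x),z\rangle^2\big)e^{-|z|^2/2}.
\]
The Fourier transform of this limit is a positive multiple of $\sum_i\langle X_i(x),\zeta\rangle^2e^{-|\zeta|^2/2}$, which is nonnegative and nonzero. Centering changes $H_h$ by $O(h^{D-2})=o(h^{D/2-2})$. Dominated convergence and Plancherel's theorem give the claim for small $h$.

For $h$ bounded below, continuity reduces the claim to $\E[\tilde H_h\tilde H_{h'}]>0$. The null space of $\tilde H_h$ consists of the functions uncorrelated under $q_O$ with $\A f$ for every $f\in\mathcal H_h^m$. It does not depend on $h$, because $\mathcal H_h$ is dense in $C^1(M)$. It does not contain any centered $v\in C_c^\infty(O)$ with $Xv\not\equiv0$. Two nonzero positive semidefinite operators with the same null space have a product of positive trace. This proves \eqref{eq:lowerHS}.

We now use the decoupling argument of \cite{ctv}. Except with probability $Ce^{-cn}$, the indices of the points in $O$ contain disjoint sets $I,I'$ of size $\lfloor cn\rfloor$. Condition on which points lie in $O$, and on the points outside $I\cup I'$. Let $x_i^*$, $i\in I\cup I'$, be independent copies with law $q_O$. By two applications of Cauchy--Schwarz, the fourth power of the conditional probability in question is at most
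\[
\Pr\Big(\Big|\sum_{i\in I,\,j\in I'}G_{ij}\Big|\le2\delta na\Big),\qquad
G_{ij}=H(x_i,x_j)-H(x_i^*,x_j)-H(x_i,x_j^*)+H(x_i^*,x_j^*).
\]
Exchanging $x_i$ and $x_i^*$ shows that this sum has the law of $\sum\sigma_i\sigma_jG_{ij}$, where the $\sigma_i$ are independent random signs.

By \eqref{eq:lowerHS}, $\E G_{ij}^2\ge ca^2$. By \eqref{eq:size}, $\mathrm{Var}(\sum G_{ij}^2)\le Cn^3a^4$, and every row and column sum of $(G_{ij}^2)$ has second moment at most $Cn^2a^4$. So, except with probability $Cn^{-1/2}$, we have $\sum G_{ij}^2\ge cn^2a^2$ and all row and column sums are at most $n^{7/4}a^2$.

Consider a multilinear quadratic form in random signs with variance one, in which the squared coefficients involving any one sign sum to at most $\iota$. It lies in an interval of length $\delta$ with probability at most $C(\delta^{1/2}+\iota^{c})$. This is the invariance principle \cite[Theorem 2.1]{moo} combined with the Carbery--Wright inequality \cite{cw}. Applying it with $\iota=Cn^{-1/4}$ finishes the proof.
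\end{proof}

\subsection{Packets}

A packet is a function that oscillates quickly but has small derivatives along the fields. Let $\tau_h=\min\{1,(\lambda h)^{-D-4}\}$. We say that a system has \emph{packets of gain} $\gamma=\gamma(\lambda)$ if, for every large $\lambda$, there is a smooth $u$ supported in a set $\Omega$, with $\int uq=0$, that satisfies the following.
\begin{itemize}
\item[(P1)] $|\Omega|\ge c\lambda^{-D}$, $\ \|u\|^2\ge c|\Omega|$, $\ |X_iu|\le C\gamma$, and $|\nabla^ju|\le C_j\lambda^j$ for all $j\ge0$.
\item[(P2)] For $x\in M$, $h\le1$, and $F=k_h(x,\cdot)$ or $F=h\,\partial_{x_l}k_h(x,\cdot)$,
\[
\Big|\int F\,qX_iu\Big|\le C\gamma\,\tau_h\int_\Omega e_h(x,\cdot).
\]
\end{itemize}
When $\lambda h\le1$, (P2) follows from (P1).

\begin{Theorem}\label{thm:invisible}
Suppose that a system has packets of gain $\gamma$. There is $c_0>0$ with the following property. If $\lambda=\lambda_n$ is at least a fixed positive power of $n$ and
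\[
\eta:=n\gamma^2\lambda^{-2\beta-2-D/2}\to0,
\]
then there is an invisible sequence $p_n\in\mathcal P(c_0\lambda^{-\beta})$. In particular, if $\gamma=\lambda^{1/s}$ with $1\le s\le\infty$, the system cannot beat $D+4-4/s$.
\end{Theorem}

\begin{proof}
Rescale the packet so that $\|u\|=\varepsilon:=c_0\lambda^{-\beta}$. By (P1) and interpolation, $\|u\|_\beta\le R$ if $c_0$ is small. Also $\|u\|_\infty\le C\lambda^{D/2-\beta}\le n^{-c}$. Thus $p=q(1+u)\in\mathcal P(\varepsilon)$ for large $n$. Put $v=\varepsilon|\Omega|^{-1/2}1_\Omega$. By \eqref{eq:mu}, (P1) and (P2),
\[
|X_iu|\le C\gamma v,\qquad |\mu_h(x)|+h|\nabla\mu_h(x)|\le C\gamma\tau_h\int e_h(x,\cdot)\,v .
\]
Fix $r\in(1,2)$. We have $\|\mu_h\|^2=-\sum_i\int\mu_{h,i}\,qX_iu$ and $|\A\mu_h|\le Cw_h(|\mu_h|+h|\nabla\mu_h|)$. H\"older's inequality and \eqref{eq:basic} give
\begin{equation}\label{eq:mubounds}
\|\mu_h\|^2\le C\gamma^2\tau_hh^D\varepsilon^2,\qquad
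\|\A\mu_h\|_{L^r}\le C\gamma\tau_hh^{D-1}\varepsilon,\qquad
\|H_h\|_{L^r}\le Ch^{D/r-2}.
\end{equation}

Let $(x_i,x_i')$ be i.i.d.\ maximal couplings of $q$ and $p$. Write $T_h,T_h'$ for the two statistics with kernel $k_h$. Then
\[
T_h'-T_h=n(n-1)\|\mu_h\|^2+2(n-1)\sum_i\big(\A\mu_h(x_i')-\|\mu_h\|^2\big)+\sum_{i\ne j}Z_{ij},
\]
where $Z_{ij}$ is $H_h(x_i',x_j')-H_h(x_i,x_j)$ centered in each of the two pairs. We compare each term with $nh^{D/2-2}$.

For the first term, \eqref{eq:mubounds} bounds the ratio by
\begin{equation}\label{eq:profile}
C\eta(\lambda h)^{2+D/2}\tau_h\le C\eta\min\{\lambda h,(\lambda h)^{-1}\}.
\end{equation}
For the others we use the von Bahr--Esseen inequality $\E|\sum V_i|^r\le2\sum\E|V_i|^r$ for martingale differences \cite{vbe}. The ratio for the second term has $L^r$ norm at most
\[
Cn^{1/r}\gamma\varepsilon\tau_hh^{1+D/2}\le Cn^{1/r-1/2}\eta^{1/2}\lambda^{-D/4}.
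\]
On the event $x_i\ne x_i'$, both points have sub-probability densities at most $\|u\|_\infty q$. Hence $\|Z_{ij}\|_{L^r}\le C\|u\|_\infty^{1/r}h^{D/r-2}$. Applying the same inequality twice, the ratio for the third term has $L^r$ norm at most $Cn^{2/r-1}\|u\|_\infty^{1/r}$. If $r$ is close enough to $2$, these last two bounds are $O(n^{-c})$.

Now integrate against $\nu$. The right side of \eqref{eq:profile} is summable over dyadic $h$, and $\sum_ja_j\le Ca\sqrt{\log n}$. By Minkowski's and Markov's inequalities,
\[
|T'-T|\le C(\eta+n^{-c})\,na
\]
except with probability $Cn^{-c}$. By Lemma \ref{lem:anti}, the events $\{T>t\}$ and $\{T'>t\}$ differ with probability at most $C(\eta^{1/8}+n^{-c})$, uniformly in $k$ and $t$.

For the last assertion, choose $\lambda$ with $c_0\lambda^{-\beta}=\varepsilon_n$. Then $\eta=n\lambda^{-(4\beta+D_*)/2}$ with $D_*=D+4-4/s$. This tends to zero when $\varepsilon_n/\varrho_n(D_*)\to0$.
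\end{proof}

The proof also covers two procedures used in practice. The first is the wild bootstrap with independent signs $W_i$. The statistic minus one bootstrap replicate is $4\sum_{W_i=1,\,W_j=-1}H(x_i,x_j)$, for both U- and V-statistics. Both proofs apply to this sum, with $I$ and $I'$ chosen on opposite sides. Its sign is therefore the same for the two coupled samples with probability tending to one, so the two bootstrap $p$-values differ by $o(1)$ in mean. The second is aggregation over dyadic bandwidths with arbitrary fixed thresholds. By \eqref{eq:profile}, the probabilities of disagreement sum to $o(1)$ over these $O(\log n)$ bandwidths.

\subsection{Construction of Packets}

\begin{Lemma}\label{lem:packets}
A system has packets of gain $\gamma$ in each of the following cases.
\begin{itemize}
\item[(a)] It is smooth of finite step $s$, $M$ is closed, and $\gamma=\lambda^{1/s}$.
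\item[(b)] It is smooth, fails to span at some point, and $\gamma=\lambda^{1/2}$.
\item[(c)] It is smooth, $M$ has a boundary, and $\gamma=1$.
\item[(d)] It is continuous, fails to span at an interior point, and $\gamma=\lambda/L$ for a suitable $L=L(\lambda)\to\infty$.
\item[(e)] It is the spherical system on $\Sp^D$ with $D\ge2$, and $\gamma=\lambda^{1/D}$.
\end{itemize}
\end{Lemma}

\begin{proof}
In cases (a)--(c) we find a fixed chart $z$ and a box $\Omega=\prod_j(0,\ell_j)$, with $\lambda^{-1}=\ell_D\le\ell_j\le1$, such that
\begin{equation}\label{eq:box}
|X_iz^j|\le C\gamma\ell_j\quad\text{on }\Omega .
\end{equation}
For (a), take privileged coordinates at a point where brackets of length $s$ are needed \cite{bellaiche}. They have weights $1\le\omega_1\le\dots\le\omega_D=s$ and satisfy $|X_iz^j|\le C(\sum_l|z^l|^{1/\omega_l})^{\omega_j-1}$. Put $\ell_j=\lambda^{-\omega_j/s}$. For (c), let $z^D$ define the boundary. Tangency gives $X_iz^D=O(z^D)$, so the other sides can be small constants. For (b), we may assume by (c) that $M$ is closed. Center the chart at the given point, with $X_iz^D(0)=0$ for all $i$, and put $\ell_j=\lambda^{-1/2}$ for $j<D$.

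Set $N=2D+8$ and
\[
\phi(z)=\psi(z^1/\ell_1,\dots,z^D/\ell_D),\qquad u=(\lambda^{-1}\partial_D)^N\phi .
\]
Here $\psi$ is a unit vector in a fixed two-dimensional subspace of $C_c^\infty((0,1)^D)$, chosen so that $\int uq=0$. Since $\partial_D^N$ is injective on that subspace, (P1) follows by scaling and \eqref{eq:box}.

Let $Y=\sum_lY^l\partial_l$ be $X_i$ multiplied by the density of $q$ in the chart. Integration by parts gives
\[
\int F\,qX_iu=\lambda^{-N}\sum_{j=0}^N\binom Nj\sum_l\int(\partial_D^jF)(\partial_D^{N-j}Y^l)\,\partial_l\phi\,dz .
\]
For $j=N$, \eqref{eq:box} bounds the integrand, including the factor $\lambda^{-N}$, by $C\gamma(\lambda h)^{-N}e_h$. For $j<N$, the bound $|\partial_l\phi|\le C\lambda$ gives $C(\lambda h)^{1-N}e_h$. This proves (P2).

For (d), take the chart of (b), with $\ell_j=L/\lambda$ for $j<D$. Choose $\psi$ in a larger fixed finite-dimensional space, so that also $\int P\,qX_iu=0$ for all $i$ and all polynomials $P(z)$ of degree less than $N$. Let $L\to\infty$ so slowly that $L/\lambda\to0$ and $|Y-Y(0)|\le L^{-N-1}$ on $\Omega$ for every $i$. The constant field $Y(0)$ satisfies \eqref{eq:box}, and $|(Y-Y(0))u|\le C\gamma L^{-N}$. This gives (P1). With the preceding computation applied to $Y(0)$, it also gives (P2) when $\lambda h\le L^2$. When $\lambda h>L^2$, subtract from $F$ its Taylor polynomial at $0$. The box has diameter $O(L/\lambda)=O(h)$, so $e_h(x,\cdot)$ varies on it by a bounded factor. The remainder is at most $C(L/\lambda h)^Ne_h\le C(\lambda h)^{-N/2}e_h$, which gives (P2).

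For (e), let $\ell=\lceil\lambda^{1/D}\rceil$ and $\Omega=\{1<\ell\theta^i<2\text{ for all }i<D\}$. Fix a nonzero $\psi\in C_c^\infty((1,2))$ and put
\[
u=\cos(\ell\theta^D+\varphi)\prod_{i<D}\psi(\ell\theta^i),
\]
with the phase $\varphi$ chosen so that $\int uq=0$. We have $\|u\|^2\asymp|\Omega|\asymp\ell^{\,1-D(D+1)/2}\ge c\lambda^{-D}$ and $|X_iu|\le C\ell$. On $\Omega$, $R_i\asymp\ell^{1-i}$, and $\sin\theta^i=R_{i+1}/R_i$ for $i<D$. For $j\ge1$, it follows that $|\nabla^j(\ell\theta^i)|\le C_jR_{i+1}^{-j}$ when $i<D$, and $|\nabla^j(\ell\theta^D)|\le C_j\ell R_D^{-j}$. Both are $O(\lambda^j)$, so (P1) holds.

Each $X_iu$ is a sinusoid of frequency $\ell$ in $\theta^D$. The volume element does not depend on $\theta^D$, and this angle parametrizes circles of radius $R_D\asymp\ell^{1-D}$. Integrating by parts $N'$ times in $\theta^D$ gains the factor
\[
\ell^{-N'}(1+\ell^{1-D}/h)^{N'}\le C(\lambda h)^{-N'/D}\qquad(\lambda^{-1}\le h\le1).
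\]
Taking $N'=D(D+4)$ proves (P2).
\end{proof}

\section{A MULTISCALE STEIN TEST}

\subsection{The Test}

The Stein operator differentiates the alternative once. We compensate with a kernel that behaves like the inverse Laplacian up to a cutoff frequency.

\paragraph{Algorithm 1.} The input is the sample, the level $\alpha$, the smoothness $\beta$ and a value $D_*\ge D$.
\begin{enumerate}
\item Choose a power of two $\lambda\asymp n^{2/(4\beta+D_*)}$, and put $k=\sum_{1\le2^j\le\lambda}2^{j(D-2)}k_{2^{-j}}$.
\item Compute $T$, and reject if $T>C_0\,n\lambda^{D/2}/\sqrt\alpha$.
\end{enumerate}
For large $n$ this kernel lies in $\mathcal K_n$, and $a\asymp\lambda^{D/2}$. If $b$ is bounded, \eqref{eq:size} provides $C_0$ with $2\E_{q\otimes q}H^2\le C_0^2\lambda^D$. By Chebyshev's inequality, the level is then at most $\alpha$ for every $n$. The constant $C_0$ depends on $q$ only through a bound on $|\nabla\log q|$, which controls both $b$ and $q$. No normalization constant or null sample is needed. From now on, $\KSD$ refers to this kernel.

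\begin{Lemma}\label{lem:power}
Let $b$ be bounded, $1\le s\le\infty$ and $0<t<\beta$. Suppose that
\begin{equation}\label{eq:coercive}
\|u\|\le C\lambda^{1-1/s}\,\KSD+C\lambda^{-t}\|u\|_t
\end{equation}
for all dyadic $\lambda$ and all $u\in H^\beta$ with $\int uq=0$. Then Algorithm 1 attains $D_*=D+4-4/s$.
\end{Lemma}

\begin{proof}
By interpolation, the last term of \eqref{eq:coercive} is at most $\|u\|/2+C\lambda^{-\beta}\|u\|_\beta$. If $\varepsilon_n/\varrho_n(D_*)\to\infty$, then uniformly on $\mathcal P(\varepsilon_n)$,
\[
n\,\KSD^2/a\ge cn\varepsilon_n^2\lambda^{-D_*/2}\to\infty .
\]
These densities are uniformly bounded, since $\beta>D/2$. Hence $\E_{p\otimes p}H^2\le Ca^2$. The operator norm of the second-moment operator of the Stein features is at most its Hilbert--Schmidt norm $(\E_{p\otimes p}H^2)^{1/2}$. So the function $x\mapsto\E_pH(x,\cdot)$ has second moment at most $Ca\,\KSD^2$. Therefore
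\[
\E_pT=n(n-1)\KSD^2,\qquad \mathrm{Var}_pT\le C(n^3a\,\KSD^2+n^2a^2).
\]
The threshold is $O(na)$, and Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Exact Rates}

On a closed manifold, let $\Delta\ge0$ be the Laplacian. Put $\Pi=\chi(\lambda^{-2}\Delta)$, where $\chi\in C_c^\infty(\R)$ takes values in $[0,1]$, equals one on $[0,1]$ and vanishes beyond $4$. For $t\ge0$, the operators $\lambda^t(1-\Pi)$ form a bounded family of pseudodifferential operators of order $t$ \cite[Chapter XII]{taylor}. So do their commutators with a smooth field $Y$. Hence, for $t'\le t$,
\begin{equation}\label{eq:comm}
\|(1-\Pi)v\|_{t'}+\|[Y,\Pi]v\|_{t'}\le C\lambda^{t'-t}\|v\|_t .
\end{equation}

\begin{Lemma}\label{lem:kernel}
On a closed manifold, every $g\in H^{-2}$ satisfies
\[
\|\Pi g\|_{-1}\le C\langle kg,g\rangle^{1/2}+C\|(1-\Pi)g\|_{-2}.
\]
\end{Lemma}

\begin{proof}
Let $K_h$ be the integral operator with kernel $h^{-D}k_h$, so that $0\le K_h\le C$. In a chart, the squared Euclidean distance is $G_{x,y}(x-y,x-y)$, where $G$ is smooth, positive definite, and equal to the metric on the diagonal. Thus $K_h$ is a semiclassical pseudodifferential operator with principal symbol $(2\pi)^{D/2}e^{-|\zeta|^2/2}$. This symbol vanishes nowhere.

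Take $\chi_1\in C_c^\infty(\R)$ equal to one on $[0,4]$. The elliptic parametrix construction \cite[Appendix E]{dz} gives $\chi_1(h^2\Delta)=B_hK_h+S_h$, with $B_h$ uniformly bounded on $L^2$ and $S_h$ uniformly smoothing. Hence
\[
\|\chi_1(h^2\Delta)g\|^2\le C\langle K_hg,g\rangle+C\|g\|_{-3}^2\qquad(0<h\le1).
\]
By the spectral theorem,
\[
\|\Pi g\|_{-1}^2\le C\sum_{1\le2^j\le\lambda}4^{-j}\|\chi_1(4^{-j}\Delta)g\|^2\le C\langle kg,g\rangle+C\|g\|_{-3}^2 .
\]
The Gaussian kernel $k_1$ is strictly positive definite on distributions with compact support, and $H^{-2}$ embeds compactly in $H^{-3}$. So for every $\delta>0$,
\[
\|g\|_{-3}\le\delta\|g\|_{-2}+C_\delta\langle k_1g,g\rangle^{1/2}.
\]
Use $\|g\|_{-2}\le\|\Pi g\|_{-1}+\|(1-\Pi)g\|_{-2}$ and take $\delta$ small.
\end{proof}

\begin{Theorem}\label{thm:step}
On a closed manifold, a smooth system of finite step $s$ has effective dimension $D+4-4/s$. A smooth system that fails to span at even one point cannot beat $D+2$.
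\end{Theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:invisible} and Lemma \ref{lem:packets}(a),(b).

For the upper bound, put $Y_i=qX_i$ and $t=1/4$. These fields also have step $s$. The estimate of Rothschild and Stein \cite{rs} states that
\[
\|v\|_{1/s}\le C\sum_i\|Y_iv\|+C\|v\|.
\]
Apply it to $(1+\Delta)^{-1/2}v$. The commutator of $Y_i$ with $(1+\Delta)^{-1/2}$ has order $-1$, so $\|v\|_{1/s-1}\le C\sum_i\|Y_iv\|_{-1}+C\|v\|_{-1}$. A distribution annihilated by all $Y_i$ is annihilated by their brackets, and is therefore constant. The compact embedding $H^{1/s-1}\subset H^{-1}$ now gives
\begin{equation}\label{eq:sub}
\|v\|_{1/s-1}\le C\sum_i\|Y_iv\|_{-1}+C\Big|\int vq\Big| .
\end{equation}
By Lemma \ref{lem:kernel}, \eqref{eq:mu} and \eqref{eq:comm},
\begin{equation}\label{eq:PiY}
\|\Pi Y_iu\|_{-1}\le C\,\KSD+C\lambda^{-1-t}\|u\|_t .
\end{equation}
Both $\|[Y_i,\Pi]u\|_{-1}$ and $|\int q\,\Pi u|=|\int q\,(1-\Pi)u|$ are also at most $C\lambda^{-1-t}\|u\|_t$. Take $v=\Pi u$ in \eqref{eq:sub}. Since $\|\Pi u\|\le C\lambda^{1-1/s}\|\Pi u\|_{1/s-1}$ and $\|(1-\Pi)u\|\le C\lambda^{-t}\|u\|_t$, we obtain \eqref{eq:coercive}.
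\end{proof}

If there is a boundary, Stein's identity forces the fields to be tangent to it. Their brackets are then tangent too, and the result is the case $s=\infty$ of the same formula.

\begin{Theorem}\label{thm:boundary}
Let $M$ have a nonempty smooth boundary. Then no smooth system, with any number of fields, can beat $D+4$. This value is attained by $X_i=\rho\nabla x_i$, $i=1,\dots,d$, where $\rho$ is a smooth defining function of the boundary.
\end{Theorem}

\begin{proof}
The lower bound follows from Theorem \ref{thm:invisible} and Lemma \ref{lem:packets}(c).

For the upper bound, regard $M$ as a domain in a closed submanifold of a larger Euclidean space, and define $\Pi$ there. Extend $Y_i=qX_i$ smoothly, and let $v$ be the extension of $u$ by zero. With $t=1/4$, we have $\|v\|_t\le C\|u\|_t$. Since $\rho$ vanishes on the boundary, $Y_iv$ has no boundary term. Thus \eqref{eq:PiY} holds for $v$. With \eqref{eq:comm}, this gives
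\[
\|Y_i\Pi v\|\le C\lambda\|\Pi Y_iv\|_{-1}+\|[Y_i,\Pi]v\|\le C\lambda\,\KSD+C\lambda^{-t}\|u\|_t .
\]
Hardy's inequality $\int_0^\infty f^2\le4\int_0^\infty z^2f'(z)^2dz$ in a collar of the boundary, combined with the Poincar\'e inequality in the interior, gives
\[
\|f\|_{L^2(M)}\le C\|\rho\nabla f\|_{L^2(M)}+C\Big|\int_Mfq\Big| .
\]
Apply this to $f=\Pi v$. Note that $\sum_i(X_if)^2=\rho^2|\nabla f|^2$. Both $\|(1-\Pi)v\|$ and $|\int_Mq\,\Pi v|$ are at most $C\lambda^{-t}\|u\|_t$. This yields \eqref{eq:coercive} with $s=\infty$.
\end{proof}

\section{THE TOPOLOGICAL OBSTRUCTION}

For a closed manifold, let $m(M)=D$ if $M$ is parallelizable. Otherwise, let $m(M)$ be the least dimension of a Euclidean space in which $M$ immerses.

\begin{Theorem}\label{thm:top}
Let $M$ be closed. The following hold for every smooth positive $q$ and every $\beta>D/2$.
\begin{enumerate}
\item A minimax continuous system with $m$ fields exists if and only if $m\ge m(M)$.
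\item Suppose that $M$ is not parallelizable, and that $D\ge3$ or $M$ is $\Sp^2$ or $\R P^2$. Then the best effective dimension of a smooth system with $D$ fields is exactly $D+2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Suppose that a continuous system fails to span at some point. For the packets of Lemma \ref{lem:packets}(d), $\eta=n\lambda^{-2\beta-D/2}L^{-2}$. Since $L\to\infty$, we can let $\lambda n^{-2/(4\beta+D)}$ tend to zero so slowly that $\eta\to0$. Theorem \ref{thm:invisible} then gives invisible alternatives in $\mathcal P(\varepsilon_n)$ with $\varepsilon_n/\varrho_n(D)\to\infty$. So the system is not minimax.

A minimax continuous system therefore spans everywhere, and $v\mapsto(\langle X_i,v\rangle)_i$ embeds $TM$ in the trivial bundle of rank $m$. In particular $m\ge D$. If $m=D$, then $M$ is parallelizable. If $m>D$, Hirsch's theorem \cite{hirsch} states that such a bundle embedding is homotopic to the differential of an immersion in $\R^m$. In both cases $m\ge m(M)$.

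Conversely, a smooth global frame has step one. So do the gradients of the components of an immersion. These systems are minimax by Theorem \ref{thm:step}, and zero fields may be added to them.

For the second statement, $D$ smooth fields must fail to span somewhere. By Theorem \ref{thm:step}, it remains to find $D$ fields of step two. On $\Sp^2$ and $\R P^2$, take the rotations about two coordinate axes.

For $D\ge3$, we count conditions on the $1$-jets of $D$ fields at a point. Their values have corank $e\ge1$ in codimension $e^2$, which exceeds $D$ when $e=D$. Let $e<D$. After a constant linear change of the fields, $D-e$ of them are independent at the point and the other $e$ vanish there. Modulo their span, the brackets involving at least one of the independent fields are
\[
B=e(D-e)+\binom{D-e}{2}
\]
vectors in $\R^e$. These vectors depend linearly and surjectively on the first derivatives of the fields, so they fail to span in codimension $B-e+1$. The total codimension is
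\[
e^2+B-e+1=e(D-1)+1+\binom{D-e}{2}>D .
\]
By Thom's jet transversality theorem, generic fields avoid all these strata. They have step at most two.
\end{proof}

\section{DIRECTIONAL DISTRIBUTIONS}

\subsection{Spherical Coordinates}

\begin{Theorem}\label{thm:dksd}
Let $d\ge3$ and $D=d-1$. For every smooth positive null density on $\Sp^{d-1}$, the dKSD of \cite{xm20} cannot beat $D+4-4/D$. The $d$ fields $X_i=\nabla x_i$ are minimax.
\end{Theorem}

\begin{proof}
The first statement follows from Theorem \ref{thm:invisible} and Lemma \ref{lem:packets}(e). The second is Theorem \ref{thm:step} with $s=1$.
\end{proof}

The theorem includes the uniform, von Mises-Fisher and Fisher-Bingham nulls. For example, take $\Sp^2$ and $\beta=2$. Detecting all alternatives at distance $\varepsilon$ takes order $\varepsilon^{-5/2}$ observations with the three fields $\nabla x_i$. With the dKSD it takes at least order $\varepsilon^{-3}$. The alternatives it misses are ripples along a small circle around a pole of the coordinates.

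\subsection{Folded Coordinates}

Continuity cannot be dropped from Theorem \ref{thm:top}. The map $y=(x_1,\dots,x_D)/(1+|x_d|)$ sends each closed hemisphere diffeomorphically onto the unit ball, and it gives an optimal operator whose fields jump at the equator.

\begin{Proposition}
For $D\ge2$, the $D$ fields $X_i=\mathrm{sign}(x_d)\,\partial/\partial y^i$ form a minimax system on $\Sp^D$.
\end{Proposition}

\begin{proof}
The volume element is the same smooth function of $y$ on both hemispheres. Because of the sign, the two boundary terms in Stokes' theorem cancel. So the fields form a system with bounded $b$.

Let $g_i=qX_iu$. Ne\v{c}as's inequality \cite{necas} states that on a ball, the $L^2$ distance of a function from the constants is at most a constant times the $H^{-1}$ norm of its gradient. Thus $u$ is within $C\sum_i\|g_i\|_{-1}$ of a function that equals constants $c_\pm$ on the two hemispheres. The map $u\mapsto(g_i)_i$ is bounded from $L^2$ to $H^{-1}$. It annihilates constants, but not the indicator of a hemisphere. Hence $|c_+-c_-|$ obeys the same bound. Since $\int uq=0$, we get $\|u\|\le C\sum_i\|g_i\|_{-1}$.

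Lemma \ref{lem:kernel} gives $\|g_i\|_{-1}\le C\,\KSD+C\lambda^{-1}\|u\|_1$. This is \eqref{eq:coercive} with $s=t=1$.
\end{proof}

\subsection{Stiefel and Grassmann Manifolds}

Table \ref{tab} combines Theorems \ref{thm:step} and \ref{thm:top} with classical topology. The parallelizable spheres are $\Sp^1$, $\Sp^3$ and $\Sp^7$ \cite{bm}. Stiefel manifolds of at least two orthonormal vectors are parallelizable \cite{sutherland}. The only parallelizable real Grassmann manifolds are $\R P^1$, $\R P^3$ and $\R P^7$ \cite{tz}. If $D\ge2$ is a power of two, the immersion dimension of $\R P^D$ is $2D-1$ \cite[Section 4]{ms}. In these dimensions, a minimax continuous system for axial data needs almost two fields per dimension.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Sample space & $m(M)$ & Best $D_*$ with $D$ smooth fields\\
\midrule
$\Sp^D$ or $\R P^D$, $D=1,3,7$ & $D$ & $D$\\
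Other spheres & $D+1$ & $D+2$\\
Connected Stiefel manifolds, at least two vectors & $D$ & $D$\\
$\R P^D$, $D=2,4,8,\dots$ & $2D-1$ & $D+2$\\
Other real Grassmann manifolds & $>D$ & $D+2$\\
\bottomrule
\end{tabular}
\caption{The number of continuous fields needed for a minimax test, and the cost of using only $D$ smooth fields.}
\label{tab}
\end{table}

\section{CONCLUSION}

The vector fields in a Stein operator determine the exponent of its testing rate, and a degeneracy at a single point changes that exponent. Tuning or mixing bandwidths does not remove the loss. Whether continuous fields can avoid it is decided by parallelizability and the immersion dimension. On a closed manifold, the gradients of the ambient coordinates together with Algorithm 1 always give a minimax test.

The lower bounds concern first-order operators that do not depend on $n$, Sobolev alternatives, and kernels in $\mathcal K_n$. They do not cover anisotropic kernels adapted to the fields. For spherical coordinates we proved only a lower bound, and we do not know whether $D+4-4/D$ is attained.

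\end{document}
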